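\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Stability in Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arguin and Chatterjee proved that a Random Overlap Structure (ROSt) invariant under one linear cavity mapping lives either on a single vector or in infinitely many dimensions. We determine how much dimension is forced when invariance is required only of the overlaps of $n$ replicas. If the overlap variance is bounded away from zero, the dimension is at least of order $\log n$. This order is optimal: for each fixed strength of the cavity field and all large $n$, there is a ROSt of dimension at most $2+\log n$ that is exactly invariant on $n$ replicas and whose overlap variance exceeds a universal constant. We also consider $d$-dimensional approximations of a given stable ROSt. For a one-step Ruelle cascade with positive overlaps, the best invariance error on $e^{ad}$ replicas is exponentially small in $d$ below an explicit value of $a$, and at least of order $1/d$ above it. We bound the location of this transition for a class that contains all nontrivial cascades.
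\end{abstract}

\section{Introduction}

This paper is about the number of dimensions that a random probability measure needs in order to be stable under Gaussian reweighting. The question comes from spin glasses. The covariance of a Gaussian Hamiltonian places the spin configurations in a Hilbert space, and a change of order $1/N$ in the temperature of a system of $N$ spins multiplies the Gibbs weights by the exponential of an independent Gaussian field. This operation is the {\it cavity mapping}. The insensitivity of the overlaps to it is the {\it stochastic stability} of Aizenman and Contucci \cite{AiCo}.

Arguin and Chatterjee \cite{AC}, working in the framework of Random Overlap Structures \cite{ASS,Arg}, showed that limits of Gibbs measures are fixed points of the cavity mapping wherever the limiting free energy is differentiable. They also showed that a fixed point is either a point mass or infinite-dimensional \cite[Theorem 1.7]{AC}. This extends an observation on competing particle systems \cite{RA}, and Arguin and Damron \cite{AD} used it to rule out nontrivial finite mixtures of incongruent pure states in the Edwards-Anderson model. Much more is now known under stronger hypotheses: the extended Ghirlanda-Guerra identities imply ultrametricity \cite{PanU} and characterize the Ruelle Probability Cascades \cite{PanBook}. See \cite{AL} for recent results on mixed even $p$-spin models.

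The dimension theorem of \cite{AC} uses invariance for every number of replicas. We ask what remains of it when this number is a finite $n$. The cascades suggest a power of $n$, since $n$ replicas from a one-step cascade with parameter $x$ span about $n^x$ dimensions \cite{Pit}. Our main result is that the answer is $\log n$. In particular, a measure in $\R^d$ can have overlap fluctuations of order one and still pass, exactly, every test of invariance under a given cavity mapping that uses at most $e^{d-2}$ replicas.

We then prescribe the stable ROSt to be approximated, and allow an error in the invariance. For one-step cascades we find the exact exponential number of replicas at which finite dimension can no longer be concealed. We know of no earlier version of the dimension theorem with a sharp dependence on the number of replicas.

Several tools are borrowed. The replacement of a measure by a large sample comes from the continuity proof in \cite{AC}. Our embedding starts from the Gaussian version of the Johnson-Lindenstrauss map \cite{JL}, and the nearly invariant measures are perpetuities in the sense of \cite{Ver}. That a cutoff of the weights at $1/n$ acts on the scale $\log n$ is familiar from Brunet and Derrida \cite{BD}. Exact invariance rests on the duality between matching moments and polynomial inequalities, as used for statistical lower bounds in \cite{LNS,WY}.

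The results are stated in the next two subsections. Section \ref{sec:cavity} collects estimates on the cavity mapping. The lower bound for a prescribed ROSt is proved in Section \ref{sec:lower}, and the approximations are built in Section \ref{sec:approx}. Section \ref{sec:exact} deals with exact invariance.

\subsection{Stochastic Stability on Finitely Many Replicas}

Let $\mu$ be a random probability measure on the unit ball of a separable Hilbert space. Given $\mu$, draw independent {\it replicas} $v^1,v^2,\dots$ from it and put $R_{ij}=v^i\cdot v^j$. The array $(R_{ij})_{i\neq j}$, completed with ones on the diagonal, is a ROSt with {\it sampling measure} $\mu$. We identify a ROSt with its law $\prob$. This law determines the law of the isometry class of $\mu$ \cite[Proposition 1.3]{AC}. Convergence of ROSt's means convergence in law of every finite subarray. We say that $\prob$ has {\it dimension at most $d$} if it has a sampling measure on the unit ball of $\R^d$.

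Let $B_t(v)$ be the centered Gaussian process with covariance $\min(t,t')\,v\cdot v'$, independent of $\mu$. In $\R^d$ we have $B_t(v)=B_t\cdot v$ for a standard Brownian motion $B$. Set
\[
Z_t=\mu\big(e^{B_t(v)-t\|v\|^2/2}\big),\qquad
\mu_t(dv)=Z_t^{-1}e^{B_t(v)-t\|v\|^2/2}\,\mu(dv),
\]
and let $\Phi_t\prob$ be the ROSt with sampling measure $\mu_t$. The maps $\Phi_t$ form a semigroup, and $\Phi_{\lambda^2}$ is the cavity mapping of strength $\lambda$. A ROSt is {\it stochastically stable} if it is fixed by every $\Phi_t$.

Throughout, $\lambda>0$ is fixed and $\ell=\lambda^2$. Write $\|\prob-\prob'\|_n$ for the total variation distance between the two laws of $(R_{ij})_{i<j\leq n}$. The {\it defect on $n$ replicas} is
\[
\Delta_n(\prob)=\|\prob-\Phi_\ell\prob\|_n .
\]
The dimension theorem of \cite{AC} implies that if $\prob$ has finite dimension and $\Delta_n(\prob)=0$ for all $n$, then $\mu$ is almost surely a point mass. We measure the distance from this trivial case by the {\it overlap variance}
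\[
V(\prob)=\E\, g(\mu)=\tfrac12\E(R_{12}-R_{34})^2,
\qquad g(\mu)=\mu^{\otimes2}(R_{12}^2)-\mu^{\otimes2}(R_{12})^2 .
\]
It is a continuous function of $\prob$, positive exactly when replica symmetry is broken.

\begin{thm}\label{thm:exact}
There is a universal constant $c>0$ such that the following holds for every $\lambda>0$ and all $n\geq n_0(\lambda)$.
\begin{enumerate}
\item[(a)] If $\prob$ has dimension at most $d$ and $\Delta_n(\prob)=0$, then $d\geq c\,V(\prob)^2\log n$.
\item[(b)] There is a ROSt $\prob$ of dimension at most $2+\log n$, with sampling measure on the unit sphere, such that $\Delta_n(\prob)=0$ and $V(\prob)\geq c$.
\end{enumerate}
\end{thm}

The mechanism behind (b) is as follows. A spread-out measure in $\R^d$ needs a time of order $d$ to collapse to a point. During that time its weight can grow, relative to a measure that has already collapsed, by a factor exponential in $d$. A fresh component can therefore be inserted with a weight too small for $n$ replicas to notice, and will later replace the old one.

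\subsection{Approximation of Stochastically Stable ROSt's}

Put $\bar q=\E R_{12}$. The {\it Ghirlanda-Guerra identities}, which we need only for the first power of the overlap, state that for $s\geq2$ and every continuous function $F$ of $(R_{ij})_{i<j\leq s}$,
\begin{equation}\label{eqn:GG}
s\,\E[F R_{1,s+1}]=\bar q\,\E F+\sum_{j=2}^s\E[FR_{1j}] .
\end{equation}
The {\it root} $\rho$ of $\mu$ is the point of smallest norm in the closed affine hull of its support.

\begin{df}
A ROSt is regular if it is stochastically stable, satisfies \eqref{eqn:GG}, and there are constants $q_0<q_*$ such that almost surely $\|\rho\|^2=q_0$ and $\mu\{\|v\|^2=q_*\}=1$.
\end{df}

Every Ruelle Probability Cascade with nonconstant overlap is regular, with $q_0$ and $q_*$ the smallest and largest points in the support of the overlap; see \cite{PanBook} for the properties of cascades. Ultrametricity is not assumed in the definition. The {\it one-step cascade} has sampling measure
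\[
\sum_{k\geq1}\omega_k\,\delta_{\sqrt{q_0}\,e_0+\sqrt{q_*-q_0}\,e_k},
\]
where $(e_k)$ is orthonormal and $(\omega_k)$ is the decreasing Poisson-Dirichlet sequence with parameter $x\in(0,1)$. In this case $q_*-\bar q=x(q_*-q_0)$.

For a regular ROSt, $\bar q$ is the mean squared norm of the barycenter of $\mu$, so $q_0\leq\bar q<q_*$. Define
\begin{equation}\label{eqn:a}
a_-=\frac12\Big[\frac{q_0}{q_*-q_0}+\log\Big(1-\frac{q_0}{q_*}\Big)\Big],\qquad
a_+=\frac12\Big[\frac{q_0}{q_*-\bar q}+\log\Big(1-\frac{q_0}{q_*}\Big)\Big].
\end{equation}
Both numbers vanish if $q_0=0$, and otherwise $0<a_-\leq a_+$. An {\it approximating sequence} for $\prob$ is a sequence $\prob_d\to\prob$ in which $\prob_d$ has dimension at most $d$.

\begin{thm}\label{thm:threshold}
Let $\prob$ be regular, let $a>0$, and put $n_d=\lfloor e^{ad}\rfloor$.
\begin{enumerate}
\item[(a)] If $a>a_+$, every approximating sequence satisfies $\liminf_d\, d\,\Delta_{n_d}(\prob_d)>0$.
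\item[(b)] If $a<a_-$, there are $c>0$ and an approximating sequence with $\Delta_{n_d}(\prob_d)\leq e^{-cd}$ for large $d$. If $\prob$ is a one-step cascade, this holds for every $a<a_+$.
\item[(c)] For any $K_d\to\infty$ there is an approximating sequence with $\sup_n\Delta_n(\prob_d)\leq K_d/d$ for large $d$.
\end{enumerate}
\end{thm}

Thus $a_+$ is a sharp threshold for one-step cascades, and the order $1/d$ in (a) cannot be raised. For other regular ROSt's with $q_0>0$ we do not know what happens between $a_-$ and $a_+$. When $q_0=0$ there is no such gap.

\begin{cor}\label{cor:rootless}
Let $\prob$ be regular with $q_0=0$, and let $n_d\geq2$ be integers. There is an approximating sequence with $\Delta_{n_d}(\prob_d)=o(1/d)$ if and only if $\log n_d=o(d)$.
\end{cor}

\section{The Cavity Mapping}\label{sec:cavity}

Let $m_t$ and $\Sigma_t$ be the barycenter and the (centered) covariance operator of $\mu_t$. By It\^o's formula,
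\begin{equation}\label{eqn:ito}
\log Z_t=\int_0^t m_s\cdot dB_s-\frac12\int_0^t\|m_s\|^2ds .
\end{equation}
For a unit vector $e$, Gaussian integration by parts gives $t\,\E[e\cdot\Sigma_te]=\E[B_t(e)\,e\cdot m_t]$. Hence
\begin{equation}\label{eqn:collapse}
\E[e\cdot\Sigma_te]\leq t^{-1/2},\qquad\text{and in $\R^d$,}\qquad
\E\Tr\Sigma_t=t^{-1}\E[B_t\cdot m_t]\leq\sqrt{d/t}.
\end{equation}
If $\pi$ is a deterministic probability measure on a centered sphere of radius at most one in $\R^d$, then $\Lambda_\pi(h)=\log\pi(e^{h\cdot v})$ is $1$-Lipschitz. With $\Sigma_t$ the covariance of $\pi_t$, the heat equation and Gaussian concentration give
\begin{equation}\label{eqn:conc}
\frac{d}{dt}\E\Lambda_\pi(B_t)=\frac12\E\Tr\Sigma_t,\qquad
P\big(|\Lambda_\pi(B_t)-\E\Lambda_\pi(B_t)|\geq y\big)\leq2e^{-y^2/2t}.
\end{equation}
``With high probability'' means with probability tending to one.

\subsection{Iteration on Finitely Many Replicas}

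Invariance on $n$ replicas under one step yields approximate invariance, on fewer replicas, up to a time of order $\log n$.

\begin{lem}\label{lem:iterate}
For every $\eta\in(0,1/4]$ there is $\delta>0$ such that for all ROSt's $\prob$, all $n\geq2$, $k\leq n^{1-3\eta}$, and $t\in\ell\N$ with $t\leq\delta\log n$,
\[
\|\prob-\Phi_t\prob\|_k\leq\frac t\ell\Big(\Delta_n(\prob)+10\,n^{-\eta/2}\Big).
\]
\end{lem}

\begin{proof}
Put $A=n^\eta$ and $r=4/\eta$, and choose $\delta\leq\eta/2$ with $r(r+1)\delta\leq2$. For $0<s\leq\delta\log n$ we simulate $k$ replicas from $\mu_s$ by rejection sampling. With independent standard Gaussians $z_i$, let
\begin{equation}\label{eqn:Y}
Y_i=\exp\Big(B_s(v^i)+z_i\sqrt{s(1-\|v^i\|^2)}-s/2\Big).
\end{equation}
Given the replicas, the exponents are Gaussian with mean $-s/2$, variance $s$ and covariances $sR_{ij}$. Accept each $i\leq n$ with probability $\min(1,Y_i/A)$. Return the overlaps of the first $k$ accepted replicas, or a fixed array if there are fewer. This is a Markov kernel applied to $(R_{ij})_{i<j\leq n}$, and the kernel does not depend on $\prob$.

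Let $\Gamma=\E[(Y_1-A)_+\mid\mu,B]$. Then $\E\Gamma\leq A^{-r}\E Y_1^{r+1}\leq n^{-3}$, and $\E Z_s^{-1}\leq\E Y_1^{-1}=e^s$. Outside an event of probability $n^{-1}+n^{-\eta/2}$ we therefore have $\Gamma\leq n^{-2}$ and $Z_s\geq1/A$.

Fix such a pair $(\mu,B)$. The trials are independent, with acceptance probability $(Z_s-\Gamma)/A\geq1/(2A^2)$. By Markov's inequality for the waiting time, fewer than $k$ are accepted with probability at most $2kA^2/n$. The law of an accepted replica is within $\Gamma/Z_s\leq An^{-2}$ of $\mu_s$ in total variation. Altogether the output is within $5n^{-\eta/2}$ of the $k$-replica law under $\Phi_s\prob$. Consequently, for any $\prob'$,
\[
\|\Phi_s\prob-\Phi_s\prob'\|_k\leq\|\prob-\prob'\|_n+10\,n^{-\eta/2}.
\]
Take $\prob'=\Phi_\ell\prob$ and sum over $s=0,\ell,\dots,t-\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(a)]
Since $\Tr\Sigma_t+\|m_t\|^2\leq1$, we have
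$g(\mu_t)=\Tr\Sigma_t^2+2m_t\cdot\Sigma_tm_t\leq2\Tr\Sigma_t$.
Apply Lemma \ref{lem:iterate} with $\eta=1/4$, $k=4$ and the largest admissible $t$. By \eqref{eqn:collapse},
\[
V(\prob)\leq2\sqrt{d/t}+20\,(t/\ell)\,n^{-1/8}.
\]
For $d\geq1$ and $n\geq n_0(\lambda)$ this is at most a universal multiple of $\sqrt{d/\log n}$.
\end{proof}

\subsection{Regular ROSt's}

For a regular ROSt we write
\[
\alpha=q_*-\bar q,\qquad p=q_*-q_0,\qquad w=v-\rho .
\]
Then $0<\alpha\leq p$. On the support of $\mu$ the vector $w$ is orthogonal to $\rho$, so $\|w\|^2=p$ and $v\cdot v'=q_0+w\cdot w'$.

The link between the velocity of the field and \eqref{eqn:GG}, used in the next proof, appears for particle systems in \cite{ArgGG}.

\begin{lem}\label{lem:regular}
Let $\prob$ be regular and $\eps>0$.
\begin{enumerate}
\item[(a)] As $t\to\infty$, $t^{-1}\log Z_t\to-\bar q/2$ in $L^1$.
\item[(b)] As $t\to\infty$, $\E\mu_t\big(|B_t(v)/t-\alpha|\big)\to0$, and $\mu_t\{|B_t(v)/t-\alpha|>\eps\}\leq e^{-\eps^2t/3}$ with high probability.
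\item[(c)] For every $N$, $\prob(R_{ij}<q_0+\eps\text{ for all }i<j\leq N)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The isometry class $[\mu_t]$ is a stationary Markov process. By the ergodic theorem, $t^{-1}\int_0^t\|m_s\|^2ds$ converges in $L^1$ to a shift-invariant variable $\chi$. By the Markov property, $\chi$ is almost surely equal to a fixed function of $[\mu_t]$, for each $t$. Equation \eqref{eqn:ito} gives $t^{-1}\log Z_t\to-\chi/2$ in $L^1$. By Brownian scaling, for each $\beta\in\R$,
\[
t^{-1}\log\mu\big(e^{\beta B_t(v)}\big)\to\beta^2(q_*-\chi)/2\quad\text{in probability.}
\]
The exponential Chebyshev inequality with $\beta=1\pm\eps$ proves the second assertion of (b), with $q_*-\chi$ in place of $\alpha$. So does the first assertion follow, since two integrations by parts show that $\E\mu_t(B_t(v)^2)=O(t^2)$.

We now identify $\chi$. For $F$ as in \eqref{eqn:GG}, integration by parts, stability and \eqref{eqn:GG} give
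\[
t^{-1}\E\mu_t^{\otimes s}\big(F\,B_t(v^1)\big)
=\E\Big[F\Big(q_*+\sum_{j=2}^sR_{1j}-sR_{1,s+1}\Big)\Big]=\alpha\,\E F .
\]
The left side tends to $\E[(q_*-\chi)\mu^{\otimes s}(F)]$. The functions $\mu^{\otimes s}(F)$ form an algebra generating the $\sigma$-field of $[\mu]$. Hence $\chi=\bar q$, which proves (a) and (b).

For (c), sample $v_t$ from $\mu_t$ and put $w_t=v_t-\rho$. The measures $\mu_t$ and $\mu$ are equivalent, so they have the same support and root. Let $\Pi$ be the spectral projection of $\Sigma_t$ on $[\gamma,\infty)$. For a unit vector $e$,
\[
|e\cdot w_t|\leq(e\cdot\Sigma_te/\gamma)^{1/2}+\|(1-\Pi)w_t\| .
\]
By stability, the law of the last term does not depend on $t$. This term tends to zero with $\gamma$, because a vector in the kernel of $\Sigma_t$ has constant inner product with the closed affine hull of the support, and so is orthogonal to $w_t$. By \eqref{eqn:collapse}, $e\cdot w_t\to0$ in probability. Along a subsequence, $w_t\to0$ weakly almost surely. Thus the support of $\mu$ almost surely contains $N$ points with pairwise overlaps below $q_0+\eps$, and this is an open condition.
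\end{proof}

\section{The Lower Bound}\label{sec:lower}

In this section we prove Theorem \ref{thm:threshold}(a). Suppose that $a>a_+$ and that $d\,\Delta_{n_d}(\prob_d)\to0$ along a subsequence, to which all limits below refer. We show that almost all the weight then has a large projection on a subspace of bounded dimension, spanned by past increments of the field. This will contradict Lemma \ref{lem:regular}(c).

Choose $\eta\in(0,1/4)$ with $a':=(1-4\eta)a>a_+$, and take $\delta$ from Lemma \ref{lem:iterate}. Put $k=\lfloor n_d^{1-3\eta}\rfloor$ and $\vartheta=\delta a/2$, and let $\tau$ be the largest multiple of $\ell$ below $\vartheta d$. Then
\begin{equation}\label{eqn:long}
\max_{t\in\ell\N,\ t\leq\tau}\|\prob_d-\Phi_t\prob_d\|_k\to0 .
\end{equation}

\begin{lem}\label{lem:speed}
Under $\prob_d$, $\tau^{-1}\log Z_\tau\to-\bar q/2$ in probability.
\end{lem}

\begin{proof}
For $T\in\ell\N$ let $\Theta_T(\Q)$ be the expectation of $|T^{-1}\log Z_T+\bar q/2|$ under a ROSt $\Q$. This is continuous in $\Q$, by the method of \cite{AC}. Indeed, let $\hat Z$ be the average of the first $N$ variables \eqref{eqn:Y}, with $s=T$. Then $\E(\hat Z-Z_T)^2\leq e^T/N$, while $\E\hat Z^{-2}$ and $\E Z_T^{-2}$ are at most $e^{3T}$. So $\E|\log\hat Z-\log Z_T|\leq2e^{2T}/\sqrt N$ for all $\Q$. With $\hat Z$ in place of $Z_T$, the functional is the expectation of a continuous function of the overlaps of $N$ replicas.

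Now split $\log Z_\tau$ into the increments $\log(Z_{(i+1)T}/Z_{iT})$ and a remainder, which is bounded in $L^1$ by \eqref{eqn:ito}. The $i$th increment is distributed as $\log Z_T$ under $\Phi_{iT}\prob_d$. By \eqref{eqn:long} these ROSt's converge to $\prob$ uniformly in $i$. Hence
\[
\limsup_d\E\big|\tau^{-1}\log Z_\tau+\bar q/2\big|\leq\Theta_T(\prob),
\]
and the right side tends to zero as $T\to\infty$ by Lemma \ref{lem:regular}(a).
\end{proof}

Fix an integer $K$. Let $\mathcal A$ be the class of subsets of $\R^d$ defined by at most $2K+5$ polynomial inequalities of degree at most two. The next lemma says that, on this class, \eqref{eqn:long} allows at most a mass $e^{-a'd}$ to be created in each period $\tau$.

\begin{lem}\label{lem:chain}
One can construct sampling measures $\mu^0,\dots,\mu^K$ of $\prob_d$ on $\R^d$, and vectors $b_1,\dots,b_K$ of law $N(0,\tau I)$, with the following properties. The vector $b_j$ is independent of $(\mu^i,b_i)_{i<j}$. If $\tilde\mu^j$ is the probability measure proportional to $e^{b_j\cdot v-\tau\|v\|^2/2}\mu^{j-1}(dv)$, and $A\in\mathcal A$ is determined by $b_1,\dots,b_j$, then with high probability
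\begin{equation}\label{eqn:create}
\mu^j(A)\leq2d\,\tilde\mu^j(A)+e^{-a'd}.
\end{equation}
\end{lem}

\begin{proof}
Given the construction up to $\mu^{j-1}$, draw $b_j$, and then $k$ replicas $\tilde v^i$ from $\tilde\mu^j$. By \eqref{eqn:long} we can couple these with a sampling measure $\mu'$ of $\prob_d$ and $k$ replicas $v^i$ from it, so that all overlaps between distinct replicas agree with high probability.

On that event, the difference of the two Gram matrices is diagonal and has rank at most $2d$. The Gram matrices therefore coincide after deleting at most $2d$ indices, and an orthogonal map $O$ of $\R^d$ sends $v^i$ to $\tilde v^i$ for all remaining $i$. Off that event put $O=I$. Let $\mu^j$ be the image of $\mu'$ under $O$.

We use the relative Vapnik-Chervonenkis inequality \cite[Theorem 5.1]{BBL}. It implies that if $\mathcal A$ cuts at most $S$ subsets out of any $2k$ points, then with probability at least $1-\gamma$ the empirical measure $\hat\mu'$ of $k$ samples from $\mu'$ satisfies
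\[
\mu'(A)\leq2\hat\mu'(A)+\frac4k\log\frac{4S}\gamma\qquad\text{for all }A\in\mathcal A .
\]
Here $\log S=O(d^2\log k)=O(d^3)$ by Sauer's lemma. Since $\mathcal A$ is invariant under $O$, with high probability
\[
\mu^j(A)\leq\frac2k\,\#\{i:\tilde v^i\in A\}+\frac{4d+d^4}k .
\]
The set $A$ was determined before the $\tilde v^i$ were drawn. By Markov's inequality, the count is at most $dk\,\tilde\mu^j(A)$ with probability at least $1-1/d$.
\end{proof}

Let $e_1,\dots,e_K$ be the Gram-Schmidt orthonormalization of $b_1,\dots,b_K$, and let $\Pi$ be the projection on their span.

\begin{lem}\label{lem:LD}
If $\eps>0$ is small enough and $K$ is large enough, then
\[
\E\,\mu^K\big\{\|v\|^2\geq q_*-\eps,\ \|\Pi v\|^2\leq q_0+\eps\big\}\to0 .
\]
\end{lem}

\begin{proof}
Take $\eps<\alpha/2$. Put $x_j(v)=(\|v\|^2,e_1\cdot v,\dots,e_j\cdot v)$ and
\[
D_j=\Big\{(r,u_1,\dots,u_j):\ q_*-\eps\leq r\leq1,\ \sum_{i\leq j}u_i^2\leq q_0+\eps\Big\}.
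\]
On this compact set, $\sigma_j:=r-\sum_{i\leq j}u_i^2\geq p-2\eps>0$. Define continuous functions $h_j$ on $D_j$ by $h_0=0$ and
\[
h_j=\max\Big\{-a',\ \ h_{j-1}+\sqrt\vartheta\,u_j-\frac\vartheta2(r-\bar q)+\frac12\log\frac{\sigma_j}{\sigma_{j-1}}\Big\}.
\]
We claim that for every nonempty closed $C\subset D_j$ and every $\gamma>0$, with high probability
\begin{equation}\label{eqn:LD}
\mu^j\{x_j\in C\}\leq\exp\big(d\,(\max_Ch_j+\gamma)\big).
\end{equation}

This is trivial for $j=0$. For the induction step, compactness lets us assume that $C$ is the intersection of $D_j$ with a very small closed box. Then $\{x_j\in C\}\in\mathcal A$. Let $C'\subset D_{j-1}$ be the projection of $C$.

Given the past, $e_j$ is uniform on the unit sphere of the orthogonal complement of $e_1,\dots,e_{j-1}$. A coordinate of a uniform unit vector in $\R^m$ has square at least $s$ with probability at most $(1-s)^{(m-1)/2}$. By Markov's inequality, with high probability
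\[
\mu^{j-1}\{x_j\in C\}\leq d\,\mu^{j-1}\{x_{j-1}\in C'\}\,\max_C(\sigma_j/\sigma_{j-1})^{(d-j)/2}.
\]
Next, $\|b_j-\sqrt\vartheta\,d\,e_j\|=o(d)$ in probability. By Lemma \ref{lem:speed}, uniformly on the unit ball,
\[
\frac1d\log\frac{d\tilde\mu^j}{d\mu^{j-1}}(v)=\sqrt\vartheta\,e_j\cdot v-\frac\vartheta2(\|v\|^2-\bar q)+o(1)
\quad\text{in probability.}
\]
These two estimates, the induction hypothesis and \eqref{eqn:create} give \eqref{eqn:LD}.

It remains to arrange that $h_K<0$ on $D_K$. The recursion gives
$h_K=\max\{G_0,G_1-a',\dots,G_K-a'\}$, where
\[
G_j=\sqrt\vartheta\sum_{i>j}u_i-\frac{(K-j)\vartheta}2(r-\bar q)+\frac12\log\frac{\sigma_K}{\sigma_j}.
\]
Put $y=\sum_{i>j}u_i^2$ and $t=(K-j)\vartheta$. The first two terms add up to at most $\sqrt{ty}-t(r-\bar q)/2$, and $\sigma_K/\sigma_j\leq1-y/r$. Maximizing over $t$,
\[
G_j\leq\Psi(y,r):=\frac12\Big[\frac y{r-\bar q}+\log\Big(1-\frac yr\Big)\Big].
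\]
For $0\leq y\leq q_0$ and $r\geq q_*$ we have $r-\bar q\leq r-y\leq r$. Thus $\Psi$ is nondecreasing in $y$ and nonincreasing in $r$ there, with maximum $\Psi(q_0,q_*)=a_+<a'$. By continuity we can choose $\eps$, independently of $K$, so that $G_j<a'$ on $D_K$ for all $j$. Finally $G_0\leq\sqrt{2K\vartheta}-K\vartheta\alpha/4$, which is negative for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Fix $\eps$ and $K$ as in Lemma \ref{lem:LD}. We contradict that lemma by showing that
\begin{equation}\label{eqn:contra}
\E\mu^K\{\|v\|^2\geq q_*-\eps\}\to1,\qquad
\liminf_d\E\mu^K\{\|\Pi v\|^2\leq q_0+\eps\}>0 .
\end{equation}

Fix $N$ and a small $\gamma>0$. Under $\prob$, infinitely many replicas fall in each neighborhood of $v^1$. So for large $L$, with probability greater than $1-\gamma$, there are $N$ replicas among $v^2,\dots,v^L$ whose overlaps with each other and with $v^1$ lie in $(q_*-\gamma,q_*+\gamma)$. This event is open, so the same holds under $\prob_d$ for large $d$. On this event the average $\bar v$ of the $N$ replicas satisfies $v^1\cdot\bar v\geq q_*-\gamma$ and $\|\bar v\|^2\leq q_*+\gamma+1/N$. By Cauchy-Schwarz, $\|v^1\|^2\geq q_*-\eps$ if $\gamma$ and $1/N$ are small. This proves the first statement.

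For the second, suppose that $L$ replicas have pairwise overlaps below $q_0+\eps/2$. By Lemma \ref{lem:regular}(c), this open event has $\prob_d$-probability bounded away from zero for large $d$. If $L$ is large in terms of $K,N,\gamma$, then some $N$ of the projections $\Pi v^i$ lie within $\gamma$ of each other. Each of these has norm at most $\gamma+\|\bar v\|$, where $\bar v$ is the average of the corresponding replicas, and $\|\bar v\|^2\leq q_0+\eps/2+1/N$. For small $\gamma$ and $1/N$, one of the $L$ replicas thus has $\|\Pi v^i\|^2\leq q_0+\eps$. A union bound gives the second statement of \eqref{eqn:contra}.
\end{proof}

\section{Finite-Dimensional Approximations}\label{sec:approx}

We metrize the space of ROSt's by $\dist(\prob,\prob')=\sum_j2^{-j}|\E F_j-\E'F_j|$, where $(F_j)$ lists the monomials in the overlaps. This metric is convex in each argument.

\subsection{A Single Component}

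We first build a measure that, at a certain age, resembles $\prob$ and has gained an exponential amount of weight.

\begin{prop}\label{prop:block}
Let $\prob$ be regular with $q_0>0$, and put $t_*=q_0/\alpha^2$. Let $0<a<a_-$, or $0<a<a_+$ if $\prob$ is a one-step cascade, and let $\eps>0$. There are $M\in\N$, times $0<t_1<t_2<t_*$, and for each large $d$ a random probability measure $\nu$ on the sphere of radius $\sqrt{q_*}$ in $\R^{d+M}$, with the following properties. Put
\[
f(t)=d^{-1}\,\E[\Lambda_\nu(B_{td})\mid\nu]-\alpha t/2 .
\]
\begin{enumerate}
\item[(i)] Almost surely, $f\geq a$ on $[t_1,t_2]$.
\item[(ii)] If $t\in(t_1,t_2)$ and $t'\in(0,\infty)\setminus[t_1,t_2]$, there is $c>0$ such that $f(t')\leq f(t)-c$ with high probability.
\item[(iii)] Let $\Q_s$ be the ROSt with sampling measure $\nu_s$. If $s_d/d\to t\in(t_1,t_2)$, then $\limsup_d\dist(\Q_{s_d},\prob)\leq\eps$.
\end{enumerate}
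\end{prop}

\begin{proof}
{\it Step 1: the construction.} Put
\[
r(t)=p+\alpha^2t,\qquad I(t)=\frac12\Big[\frac{r(t)}p-1-\log\frac{r(t)}p\Big].
\]
Then $r(t_*)=q_*$ and $I(t_*)=a_-$. For a one-step cascade, $\alpha=xp$ and $I(t_*)+(1-x)\alpha t_*/2=a_+$. Fix $0<t_0<t_2<t_*$ such that $I(t_0)>a$ or, in the one-step case, $I(t_0)+(1-x)\alpha t_0/2>a$. The integer $M$ and the time $t_1\in(t_0,t_2)$ will be chosen in Step 3.

Let $\mu$ be a sampling measure of $\prob$. In the one-step case, let $S_0$ be the set of its atoms of weight at most $e^{-\alpha t_0d/2}$. Otherwise let $S_0$ be the whole ball. Take independent isonormal Gaussian fields $\xi_1,\dots,\xi_d$, and for $v=\rho+w$ put
\[
u=d^{-1/2}\big(\xi_1(w),\dots,\xi_d(w)\big),\qquad
S=\{v\in S_0:\ r(t_1)\leq\|u\|^2\leq r(t_2)\}.
\]
On $S$ let $\kappa=(q_*-\|u\|^2)^{1/2}$, so that $\kappa\geq\kappa_0:=(q_*-r(t_2))^{1/2}>0$. With $\theta=\sqrt{2t_2\log M}$ and $(e_j)$ the standard basis of $\R^M$, define
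\[
\tilde\nu=\sum_{j=1}^M\int_Se^{-\theta\sqrt d\,\kappa}\,\delta_{(u,\kappa e_j)}\,\mu(dv).
\]
The Chernoff bound for chi-square variables gives $\E[\tilde\nu(1)\mid\mu]\leq M\mu(S_0)e^{-dI(t_0)}$. In the one-step case, $k^{1/x}\omega_k$ converges almost surely to a positive finite limit \cite{Pit}, so $\mu(S_0)=e^{-(1-x)\alpha t_0d/2+o(d)}$. In both cases there is $a'>a$ such that
\begin{equation}\label{eqn:mass}
\tilde\nu(1)\leq e^{-a'd}\quad\text{with high probability.}
\end{equation}

{\it Step 2: growth of the weight.} Let $s/d\to t>0$, and write $B_s=(b,b')\in\R^d\times\R^M$. Put $\tau=\|b\|^2/d$, so that $\tau/d\to t$ in probability. Rotate $\R^d$ so that $b$ points along the first axis. This turns $\xi_1,\dots,\xi_d$ into independent isonormal fields $\xi,\xi_2',\dots,\xi_d'$, independent of $(\mu,b,b')$, with
\begin{equation}\label{eqn:rotate}
b\cdot u=\sqrt\tau\,\xi(w),\qquad
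u\cdot u'=\frac1d\,\xi(w)\xi(w')+\frac1d\sum_{i=2}^d\xi_i'(w)\xi_i'(w').
\end{equation}
Let $\langle\cdot\rangle$ be the average under $\mu$ tilted by $e^{\sqrt\tau\xi(w)}$. Given $\tau$, this tilted measure is a copy of $\mu_\tau$, so it is a sampling measure of $\prob$. It is independent of the $\xi'_i$. We have
\begin{equation}\label{eqn:partition}
\int e^{B_s\cdot z}\,\tilde\nu(dz)=\mu\big(e^{\sqrt\tau\xi(w)}\big)
\sum_{j=1}^M\big\langle1_S\,e^{(b_j'-\theta\sqrt d)\kappa}\big\rangle .
\end{equation}
In probability, the first factor is $e^{\alpha td/2+o(d)}$ by Lemma \ref{lem:regular}(a), and the exponents in the sum are $O(\sqrt d)$.

Put $X=d^{-1/2}\big(\sum_{i\geq2}\xi_i'(w)^2-pd\big)$, so that $\|u\|^2=p+\xi(w)^2/d+X/\sqrt d$. We control $\xi(w)$ by Lemma \ref{lem:regular}(b), and $X$ by the chi-square tail bound and Markov's inequality. For each $\gamma>0$ this gives $c>0$ such that
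\begin{equation}\label{eqn:shell}
\big\langle1\{|\|u\|^2-r(t)|>\gamma\}\big\rangle\leq e^{-cd}\quad\text{with high probability.}
\end{equation}
If $t\notin[t_1,t_2]$, it follows that \eqref{eqn:partition} is at most $e^{(\alpha t/2-c')d}$ with high probability, for some $c'>0$.

Now let $t\in(t_1,t_2)$. We claim that $\langle1_S\rangle\to1$ in probability. By \eqref{eqn:shell}, only the set $S_0$ of the one-step case needs attention. Choose $y\in(0,x)$ with $yt>xt_0$. The atoms outside $S_0$ satisfy $\sum\omega_k^y=e^{(x-y)\alpha t_0d/2+o(d)}$. Averaging over $\xi$ only,
\[
E_\xi\Big[\mu\big(1_{S_0^c}e^{\sqrt\tau\xi(w)}\big)^y\Big]
\leq e^{y^2p\tau/2}\sum\omega_k^y
=\exp\Big(\frac d2\big[y\alpha t-p(x-y)(yt-xt_0)\big]+o(d)\Big).
\]
By Markov's inequality, these atoms carry an exponentially small fraction of the first factor of \eqref{eqn:partition}. This proves the claim, and shows that \eqref{eqn:partition} equals $e^{\alpha td/2+o(d)}$ in probability.

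In particular $\tilde\nu\neq0$ with high probability, and we put $\nu=\tilde\nu/\tilde\nu(1)$. By \eqref{eqn:conc}, our estimates on the logarithm of \eqref{eqn:partition} also hold for its conditional expectation given $\tilde\nu$. This proves (ii). Since $f$ is $1$-Lipschitz, \eqref{eqn:mass} shows that the event in (i) has high probability. We condition $\nu$ on this event, which changes its law by $o(1)$ in total variation and so does not affect (ii) or (iii).

{\it Step 3: the overlaps.} Let $t\in(t_1,t_2)$, and let $j_*$ maximize $b_j'$. The gap between the two largest $b'_j$ tends to infinity in probability, and $\kappa\geq\kappa_0$. Hence the terms $j\neq j_*$ of \eqref{eqn:partition} are negligible. The remaining term contains the tilt $e^{\zeta\sqrt d\,\kappa}$, where $\zeta=b'_{j_*}/\sqrt d-\theta$. We choose $M$ and $t_1$ to make this tilt nearly constant.

Write $\xi$ for $\xi(w)$. By Lemma \ref{lem:regular}(b), $\bar r:=p+\langle\xi\rangle^2/d$ tends to $r(t)$ in probability. Put $\bar\kappa=(q_*-\bar r)^{1/2}$. With high probability $\bar\kappa\geq\kappa_0$ and $|\langle\xi\rangle|\leq\sqrt d$. Since $|\xi|\leq\sqrt d$ on $S$, we then have
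\[
\sqrt d\,|\kappa-\bar\kappa|\leq N/\kappa_0\ \text{ on }S,\qquad\text{where }N=|\xi-\langle\xi\rangle|+|X| .
\]
By \eqref{eqn:ito} and stability, $\E\log\mu(e^{\beta\xi})=\alpha\beta^2/2$ for every real $\beta$. Thus $\E[\langle\xi\rangle\mid\tau]=\alpha\sqrt\tau$, and the nonnegative variables $\log\langle e^{\pm(\xi-\langle\xi\rangle)}\rangle$ have mean $\alpha/2$. Also $\E\langle e^{|X|}\rangle$ is bounded by a universal constant for large $d$. So $\langle e^{N/2}\rangle$ is bounded in probability, with bounds that do not depend on $M$, $t_1$ or $t$.

Given $\gamma>0$, there is therefore $\zeta_0>0$, depending only on $\gamma$ and $\kappa_0$, such that for large $d$
\[
P\Big(\sup_{|z|\leq\zeta_0}\big\langle1_S\,|e^{z\sqrt d(\kappa-\bar\kappa)}-1|\big\rangle\leq\gamma\Big)\geq1-\gamma .
\]
The variable $\zeta$ converges in law to $\sqrt t\,\max_{j\leq M}z_j-\theta$, with $z_j$ independent standard Gaussians. As $M\to\infty$, $\max_{j\leq M}z_j-\sqrt{2\log M}\to0$ in probability. Choose $M$ large, and then $t_1$ close to $t_2$, so that $\limsup_dP(|\zeta|>\zeta_0)<\gamma$ for every $t\in(t_1,t_2)$.

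For small $\gamma$ and large $d$, with probability at least $1-3\gamma$, the measure $\nu_s$ is now within $3\gamma$ in total variation of the image of $\langle\,\cdot\mid S\rangle$ under $v\mapsto(u,\kappa e_{j_*})$. For two replicas from this image, \eqref{eqn:rotate} and Lemma \ref{lem:regular}(b) give, in probability,
\[
u\cdot u'+\kappa\kappa'=\alpha^2t+w\cdot w'+q_*-r(t)+o(1)=v\cdot v'+o(1).
\]
Since $\langle1_S\rangle\to1$ and $\langle\cdot\rangle$ samples $\prob$, (iii) follows if $\gamma$ is small enough in terms of $\eps$.
\end{proof}

\subsection{Superposition of Ages}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b) and (c)]
Assume first that $q_0>0$, and let $a$ be as in (b). Choose $\eta>0$ so that Proposition \ref{prop:block} applies with $a+2\eta$, and fix $\eps>0$. Put $W=(t_2-t_1)d$. Let $U$ be uniform on $[0,W)$ and independent of $\nu$ and $B$, and put $s_k=U+kW$. Let $\Q$ be the ROSt whose sampling measure is the normalization of
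\begin{equation}\label{eqn:perpetuity}
\sum_{k\geq0}e^{B_{s_k}\cdot v-\alpha s_k/2}\,\nu(dv).
\end{equation}
The sum converges because $\|B_s\|=o(s)$. Its $k$th term is a multiple of $\nu_{s_k}$.

{\it Distance to $\prob$.} Fix a value of $U/W$ for which no $s_k/d$ equals $0$, $t_1$ or $t_2$. Exactly one $s_k/d$ lies in $(t_1,t_2)$; call its term the main term. By (i) and \eqref{eqn:conc}, its mass is at least $e^{(a+\eta)d}$, except with probability at most $2e^{-\eta^2d/(2t_*)}$.

The number of other terms with $s_k\leq100d/\alpha^2$ is bounded, and by (ii) and \eqref{eqn:conc} they are negligible compared with the main term. For $s>100d/\alpha^2$ and large $d$, we have $P(\|B_s\|>\alpha s/4)\leq e^{-\alpha^2s/128}$. So the remaining terms have total mass at most one with high probability. By (iii), convexity of the metric and Fatou's lemma,
\[
\limsup_d\dist(\Q,\prob)\leq\eps .
\]

{\it The defect.} The measure \eqref{eqn:perpetuity} lives on a sphere. The cavity mapping thus multiplies it by $e^{b\cdot v}$, with $b$ an independent $N(0,\ell I)$ vector, and normalizes. In law this replaces every $s_k$ by $s_k+\ell$. The random set $\{s_k+\ell\}$ has the same law as $\{s_k\}\cap[\ell,\infty)$. Therefore a sampling measure of $\Phi_\ell\Q$ is obtained from \eqref{eqn:perpetuity} by deleting the term $k=0$ when $U<\ell$.

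Given $U<\ell$, the deleted term has expected mass at most $e^{\ell/2}$. Comparing it with the main term, and coupling the $n$ replicas, we obtain for all $n$
\[
\Delta_n(\Q)\leq\frac{\ell}{(t_2-t_1)d}\,\min\Big\{1,\ \ n\,e^{\ell/2-(a+\eta)d}+2e^{-\eta^2d/(2t_*)}\Big\}.
\]
The dimension of $\Q$ is at most $d+M$, and the exponential rates do not depend on $\eps$. Letting $\eps\to0$ slowly with $d$ proves (b), and also (c) when $q_0>0$.

If $q_0=0$, then (b) is empty. The map $v\mapsto(\sqrt{1-\gamma}\,v,\sqrt\gamma)$ turns $\prob$ into a regular ROSt $\prob^\gamma$ whose root has squared norm $\gamma$, and $\prob^\gamma\to\prob$ as $\gamma\to0$. Part (c) follows by a diagonal argument.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rootless}]
The defect is nondecreasing in $n$. If $\log n_d\geq ad$ for some $a>0$ and infinitely many $d$, apply Theorem \ref{thm:threshold}(a), with $a_+=0$. If $\log n_d=o(d)$, apply Theorem \ref{thm:threshold}(b) to each $\prob^\gamma$ and let $\gamma\to0$ slowly.
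\end{proof}

\section{Exact Invariance}\label{sec:exact}

In this section we prove Theorem \ref{thm:exact}(b). Put $D=\lceil\log n\rceil$, and assume throughout that $D$ is large in terms of $\ell$. Let $\mathbb S=\{u\in\R^D:\|u\|^2=3/4\}$. Let $\mathcal X$ be the compact set of probability measures on $\mathbb S\times\{-\frac12,\frac12\}$, which is a subset of the unit sphere of $\R^{D+1}$.

Let $\mathcal P_n$ be the vector space of functions $\phi(\mu)=\mu^{\otimes n}(F)$ on $\mathcal X$, where $F$ is a continuous function of $(R_{ij})_{i<j\leq n}$. Put $P_t\phi(\mu)=\E\phi(\mu_t)$, which is continuous on $\mathcal X$. We shall prove the dual form of the theorem.

\begin{prop}\label{prop:dual}
There is a universal $\eta\in(0,1]$ such that, for $n\geq n_0(\lambda)$, no $\phi\in\mathcal P_n$ satisfies
\begin{equation}\label{eqn:dual}
P_\ell\phi-\phi\leq\ell\,(\eta-g)\quad\text{on }\mathcal X .
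\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:exact}(b) using Proposition \ref{prop:dual}]
The probability measures $Q$ on $\mathcal X$ form a compact convex set. The integral below is affine in each of $Q$ and $\phi$, and continuous in $Q$. By the minimax theorem \cite{Sion},
\[
\max_Q\inf_{\phi\in\mathcal P_n}\int\Big(g+\frac{P_\ell\phi-\phi}\ell\Big)dQ
=\inf_{\phi\in\mathcal P_n}\max_{\mathcal X}\Big(g+\frac{P_\ell\phi-\phi}\ell\Big)\geq\eta .
\]
Since $\mathcal P_n$ is a vector space, a maximizer satisfies $\int(P_\ell\phi-\phi)\,dQ=0$ for all $\phi$, and $\int g\,dQ\geq\eta$. A sampling measure of law $Q$ gives the required ROSt.
\end{proof}

From now on $\phi$ satisfies \eqref{eqn:dual} for some $\eta\in(0,1]$, and we bound $\eta$ from below. Subtracting a constant, assume $\min\phi=0$. Then
\begin{equation}\label{eqn:super}
0\leq P_t\phi\leq\phi+\eta t\qquad\text{for }t\in\ell\N .
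\end{equation}
The difficulty is that we have no a priori upper bound on $\phi$, so a component of tiny weight might change its value a great deal. We exclude this by combining \eqref{eqn:super} with the fact that $\phi$ is a polynomial.

\subsection{Components of Small Weight}

Every element of $\mathcal X$ can be written as
\[
[\pi,\pi',y]=(1-\epsilon)\,\pi\otimes\delta_{-1/2}+\epsilon\,\pi'\otimes\delta_{1/2},
\qquad\epsilon=\frac{e^y}{1+e^y},
\]
with $\pi,\pi'$ probability measures on $\mathbb S$ and $y\in[-\infty,\infty]$. Write $B_t=(h_t,b_t)\in\R^D\times\R$, and let $\pi^h$ be $\pi$ tilted by $e^{h\cdot u}$. If $\mu=[\pi,\pi',y]$, then
\begin{equation}\label{eqn:odds}
\mu_t=[\pi^{h_t},\pi'^{h_t},Y_t],\qquad Y_t=y+\Lambda_{\pi'}(h_t)-\Lambda_\pi(h_t)+b_t .
\end{equation}
Note that $|\Lambda_{\pi'}(h)-\Lambda_\pi(h)|\leq2\|h\|$. Let $\phi_1$ be the minimum of $\phi$ over the measures with $y=-\infty$. Since $\phi$ is invariant under reflection of the last coordinate, this is also the minimum over $y=+\infty$.

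Given $\pi$ and $\pi'$, put $H(h)=\max_z\phi[\pi^h,\pi'^h,z]$. As a function of $\epsilon=e^z/(1+e^z)$, the quantity $\phi[\pi^h,\pi'^h,z]$ is a polynomial of degree at most $n$, with values in $[0,H(h)]$ on $[0,1]$. Markov's inequality for the derivative of a polynomial gives
\begin{equation}\label{eqn:markov}
\big|\partial_\epsilon\,\phi[\pi^h,\pi'^h,z]\big|\leq2n^2H(h)\leq2e^{2D}H(h).
\end{equation}
Let $\gamma_s$ be the $N(0,sI)$ density on $\R^D$, and put $y_s=160\sqrt{sD}$. In the next two lemmas, $s\in\ell\N$ and $D\leq s\leq D^4$.

\begin{lem}\label{lem:harnack}
If $|y|\leq y_s$, then
$\displaystyle\int H\gamma_{2s}\,dh\leq e^{32D}\big(P_s\phi[\pi,\pi',y]+1600\,s\big)$.
\end{lem}

\begin{proof}
By \eqref{eqn:markov}, the polynomial is at least $H(h)/2$ on an interval of length $1/(4n^2)$. At least half of this interval is at distance $1/(16n^2)$ or more from $\{0,1\}$, and there $|z|\leq3D$. Since $d\epsilon\leq dz/4$,
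\[
\int_{-3D}^{3D}\phi[\pi^h,\pi'^h,z]\,dz\geq\frac{H(h)}{4n^2}.
\]
Put $t=1600s$. Given $h_t=h$, the variable $Y_t$ is Gaussian with variance $t$. Its density on $[-3D,3D]$ is at least
\[
(2\pi t)^{-1/2}\exp\Big(-\frac3{2t}\big(9D^2+y_s^2+4\|h\|^2\big)\Big)
\geq(2\pi t)^{-1/2}e^{-25D-6\|h\|^2/t}.
\]
Moreover $\gamma_t(h)e^{-6\|h\|^2/t}\geq40^{-D}\gamma_{2s}(h)$. Because $\phi\geq0$, it follows that
\[
\int H\gamma_{2s}\,dh\leq4n^2\sqrt{2\pi t}\;e^{25D}\,40^D\,P_t\phi[\pi,\pi',y]\leq e^{32D}P_t\phi[\pi,\pi',y].
\]
Finally, $P_t\phi\leq P_s\phi+t$ by \eqref{eqn:super}.
\end{proof}

\begin{lem}\label{lem:hidden}
\begin{enumerate}
\item[(a)] Put $\psi(y)=P_s\phi[\pi,\pi',y]$. If $y\leq-y_s$, then
\[
|\psi(y)-\psi(-\infty)|\leq e^{-D}\big(\psi(-\infty)+1\big).
\]
\item[(b)] Let $\mu=[\pi,\pi',y]$ with $|y|\leq y_s$, where $(\pi,\pi')$ may be random but is independent of $B$. If $\E\phi(\mu_s)\leq D^5$, then
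\[
\E\phi(\mu_s)\geq\phi_1\big(P(|Y_s|\geq37D)-e^{-D}\big)-1 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eqn:markov}, the difference is at most $2e^{2D}\,\E[H(h_s)\min(1,e^{Y_s})]$. We split the expectation into three parts, using $\gamma_s(h)=2^{D/2}e^{-\|h\|^2/4s}\gamma_{2s}(h)$ in each. If $\|h_s\|\leq y_s/4$ and $b_s\leq y_s/4$, then $Y_s\leq-y_s/4\leq-40D$. The event $b_s>y_s/4$ is independent of $h_s$ and has probability at most $e^{-40D}$. If $\|h\|>y_s/4$, then $e^{-\|h\|^2/4s}\leq e^{-40D}$. Adding the three parts and applying Lemma \ref{lem:harnack} at $-y_s$,
\[
|\psi(y)-\psi(-\infty)|\leq e^{-37D}\int H\gamma_{2s}\,dh\leq e^{-5D}\big(\psi(-y_s)+1600s\big).
\]
The case $y=-y_s$ shows that $\psi(-y_s)+1600s\leq2(\psi(-\infty)+1600s)$. Inserting this above proves (a).

(b) Lemma \ref{lem:harnack}, averaged over $(\pi,\pi')$, gives $\E H(h_s)\leq e^{33D}$. Thus $H(h_s)\leq e^{34D}$ with probability at least $1-e^{-D}$. If in addition $|Y_s|\geq37D$, then \eqref{eqn:markov} shows that deleting the lighter component of $\mu_s$ changes $\phi$ by at most one. In that case $\phi(\mu_s)\geq\phi_1-1$. Otherwise we use $\phi\geq0$.
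\end{proof}

\begin{lem}\label{lem:phi1}
We have $\phi_1\leq3D^3$.
\end{lem}

\begin{proof}
Let $\mu=[\pi,\pi',y]$ be a zero of $\phi$. By reflection we may assume $y\leq0$. Let $s$ be the first multiple of $\ell$ above $D^3$, so that $\psi(y)\leq s$ by \eqref{eqn:super}. If $y\leq-y_s$, then Lemma \ref{lem:hidden}(a) gives $\phi_1\leq\psi(-\infty)\leq2s$. Otherwise Lemma \ref{lem:hidden}(b) applies. The independent term $b_s$ in \eqref{eqn:odds} ensures that $P(|Y_s|<37D)\leq74D/\sqrt{2\pi s}=o(1)$, and again $\phi_1\leq2s$.
\end{proof}

\subsection{One Cycle of Replacement}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
We start from a measure where $\phi=\phi_1$, insert a fresh component, and wait until it has replaced the old one. The function $\phi$ cannot end much below $\phi_1$, while \eqref{eqn:dual} forces it to decrease whenever $g>\eta$.

Fix a one-step cascade $\prob$ with $x=1/2$, $q_*=3/4$, and $q_0$ so close to $q_*$ that $a_->210$. Then $V(\prob)>0$. Fix $\eps$ such that $\dist(\Q,\prob)\leq2\eps$ implies $V(\Q)\geq V(\prob)/2$. Apply Proposition \ref{prop:block} with $a=210$ and $d=D-M$. It gives a random measure $\nu$ on $\mathbb S$, with $M,t_1,t_2$ universal. Since $f(t)\leq t/2$, we have $t_1\geq420$.

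Let $s$ and $T_0$ be the first multiples of $\ell$ above $D$ and $t_2^2D$, and let $T$ be the last multiple below $t_2d$. Choose $\pi_*$ with $\phi(\pi_*\otimes\delta_{-1/2})=\phi_1$. Put $\pi=\pi_*^{h'}$, where $h'$ is an independent $N(0,T_0I)$ vector, and let
\[
\mu=[\pi,\nu,-y_s].
\]
By \eqref{eqn:super}, $\E P_s\phi[\pi,\nu,-\infty]\leq\phi_1+\eta(T_0+s)$. Lemmas \ref{lem:hidden}(a) and \ref{lem:phi1} then give $\E\phi(\mu_s)\leq\phi_1+\eta(T_0+s)+1$. Iterating \eqref{eqn:dual} from time $s$ to time $T$,
\begin{equation}\label{eqn:cycle}
\E\phi(\mu_T)\leq\phi_1+1+\eta(T_0+T)-\ell\sum_{t\in\ell\N,\ s\leq t<T}\E g(\mu_t).
\end{equation}

We now estimate the terms of \eqref{eqn:odds} at a time $t\in[t_1d,t_2d]$. The old component contributes $\Lambda_\pi(h_t)=\Lambda_{\pi_*}(h'+h_t)-\Lambda_{\pi_*}(h')$. By \eqref{eqn:collapse} and \eqref{eqn:conc}, its mean is at most $\frac t2\sqrt{D/T_0}\leq D/2$. The new component has $\E[\Lambda_\nu(h_t)\mid\nu]\geq210d$ by Proposition \ref{prop:block}(i). By Gaussian concentration there is a universal $c\in(0,1)$ such that, with probability at least $1-e^{-cD}$,
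\[
\Lambda_\nu(h_t)\geq208D,\qquad\Lambda_\pi(h_t)\leq3D,\qquad|b_t|\leq D .
\]
Since $y_s\leq161D$, we obtain
\begin{equation}\label{eqn:takeover}
P(Y_t\geq37D)\geq1-e^{-cD}\qquad\text{for each }t\in[t_1d,t_2d].
\end{equation}

This has two consequences. First, $\E g(\mu_t)=\E g(\nu_t)+o(1)$ uniformly on this interval. By Proposition \ref{prop:block}(iii) and compactness, $\E g(\mu_t)\geq V(\prob)/3$ on its middle third for large $D$. The subtracted term in \eqref{eqn:cycle} is therefore at least $c_1D$, where $c_1=(t_2-t_1)V(\prob)/10$.

Second, Lemma \ref{lem:hidden}(b) applies at time $T$, because $y_s\leq y_T$ and, by \eqref{eqn:cycle} and Lemma \ref{lem:phi1}, $\E\phi(\mu_T)\leq D^5$. With \eqref{eqn:takeover} it gives
\[
\E\phi(\mu_T)\geq\phi_1(1-2e^{-cD})-1\geq\phi_1-2 .
\]
Comparing with \eqref{eqn:cycle}, we conclude that $\eta(T_0+T)\geq c_1D-3$. For large $D$ this is impossible when $\eta=c_1/(2t_2^2+2t_2)$, which is a universal constant in $(0,1]$.
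\end{proof}

\end{document}
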